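# An $H^{3/2}$ Barrier for Order-Preserving Projections onto Equally Weighted Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the error of distributional dynamic programming can be removed by choosing a better projection? With $N$ equally weighted atoms, horizon $H$ and rewards in $[-1,1]$, Marthe, Garivier and Vernade bound the Wasserstein error of the quantile projection by $H^2/N$. We show that replacing quantiles by block means lowers this to $H^{3/2}/N$. Our main result is a matching lower bound for $N\ge H^2$, up to an absolute constant. It holds for every projection onto $N$ equally weighted atoms that fixes such distributions, preserves stochastic order, and is the same at all states and steps. The projection may be nonlinear, discontinuous and non-local. It need not preserve means or commute with translations.

## 1 Introduction

Distributional Reinforcement Learning (DistRL) evaluates a policy by propagating the law of its return. To keep this tractable, every Bellman update is followed by a projection onto a parametric family. A standard family consists of the laws with $N$ equally weighted atoms, and the standard projection places these atoms at quantiles (Dabney et al., 2018).

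Projection errors accumulate. Building on Rowland et al. (2019), Marthe et al. (2023, Proposition 1 and Theorem 1) bound the final error by a quantity of order $H^2/N$. They also examine its tightness, and find that their inequalities do not seem to be tight all at once. The corresponding discounted bounds are likewise quadratic in the effective horizon (Rowland et al., 2023, 2024). These results concern one projection, and do not say what the same atoms can achieve with another.

We address two questions:

- (i) Can another projection onto the same family improve the dependence on the horizon?
- (ii) How far can the improvement go, if a stochastically better return must never receive a worse approximation?

We first recall the algorithm and define order-preserving projections. For question (i), we prove that the block-mean projection has error at most $H^{3/2}/N$ for all $H$ and $N$ (Theorem 1).

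Our main contribution answers question (ii) when $N\ge H^2$ and rewards lie in $[-1,1]$. No order-preserving projection, used identically at all states and steps, improves on block means by more than a constant factor (Theorem 2). Within this class, the exponent of $H$ in a bound of the form $CH^a/N$ can therefore be lowered from $2$ to $3/2$, and no further.

## 2 Background

We consider finite-horizon tabular Markov Decision Processes (MDPs) with rewards in $[-1,1]$. Transitions and rewards may depend on the step. The policy is fixed, so we write $x$ for a state-action pair and simply call it a state. We index time by the number $j\le H$ of remaining steps.

### 2.1 Distributional policy evaluation

Let $p_j$ be the transition kernel and $\varrho_j(x)$ the reward law. The return distributions $\eta_j$ and their approximations $\hat\eta_j$ start from $\eta_0=\hat\eta_0=\delta_0$ and satisfy

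$$
\eta_j(x)=\varrho_j(x)*\sum_{x'}p_j(x,x')\,\eta_{j-1}(x'),\qquad
\hat\eta_j(x)=\Pi\Big(\varrho_j(x)*\sum_{x'}p_j(x,x')\,\hat\eta_{j-1}(x')\Big).
$$

Here $\Pi$ takes values in $\mathcal Q_N=\{\frac1N\sum_{i=1}^N\delta_{z_i}:z\in\mathbb R^N\}$. Write $F_\mu$ for the distribution function of $\mu$. The Wasserstein and Cramér distances are $W_1(\mu,\nu)=\|F_\mu-F_\nu\|_1$ and $\ell_2(\mu,\nu)=\|F_\mu-F_\nu\|_2$. The worst-case error of $\Pi$ is

$$
\mathcal E(\Pi,H)=\sup\,W_1\big(\hat\eta_j(x),\eta_j(x)\big),
$$

where the supremum runs over all such MDPs, all states $x$ and all $j\le H$.

### 2.2 Beyond the quantile projection

**Definition 1 (Order-preserving projection).** A map $\Pi$ from compactly supported laws to $\mathcal Q_N$ is an *order-preserving projection* if it has the following two properties.

- *Projection property:* $\Pi\mu=\mu$ for all $\mu\in\mathcal Q_N$.
- *Order property:* if $F_\mu\le F_\nu$ everywhere, then $F_{\Pi\mu}\le F_{\Pi\nu}$ everywhere.

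The map may depend on $N$ and $H$. The two main examples are the quantile projection $\Pi_Q$ and the block-mean projection $\Pi_M$, with respective atoms

$$
z_i=F_\mu^{-1}\Big(\frac{2i-1}{2N}\Big)\qquad\text{and}\qquad z_i=N\int_{(i-1)/N}^{i/N}F_\mu^{-1}(u)\,du .
$$

The second is the 2-Wasserstein projection, used in DistRL by Achab (2020) and Achab and Neu (2021).

The class also contains irregular maps. One example takes the lowest point of each block when the mean of $\mu$ is negative, and the highest point otherwise. This map is discontinuous, and each of its atoms depends on the whole law.

## 3 Policy Evaluation with Block Means

The bound $\mathcal E(\Pi_Q,H)\le H^2/N$ of Marthe et al. adds up the one-step errors. For block means, we can add up their squares.

**Lemma 1.** *Let $\mu$ be supported in an interval of length $d$, and let $\nu$ be compactly supported. Then*
$$\ell_2^2(\Pi_M\mu,\nu)\le \ell_2^2(\mu,\nu)+\frac{d}{4N^2}.$$

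Iterating this inequality answers question (i).

**Theorem 1.** *For all $H,N\ge1$, we have $\mathcal E(\Pi_M,H)\le H^{3/2}/N$.*

Both proofs are in Appendix A. An expected utility or distorted mean defined by an $L$-Lipschitz function is $L$-Lipschitz for $W_1$ (Marthe et al., 2023, Lemma 1). Block means therefore evaluate it to within $LH^{3/2}/N$.

**Example: the quantile projection is quadratic.** An elementary example shows that Theorem 1 does require a change of projection. One state pays $+1$ and is absorbing. A second state pays $-1$, then moves to the first with probability $p<1/(2N)$ and otherwise stays put. At the second state, $\Pi_Q$ discards the rare transition at every step and returns $\delta_{-H}$. The error is

$$\sum_{i=1}^{H-1}p(1-p)^{i-1}\,2(H-i)\ \ge\ p(1-p)^H H(H-1).$$

Letting $p\uparrow1/(2N)$ gives $\mathcal E(\Pi_Q,H)\ge H(H-1)/(4N)$ for $N\ge H$.

## 4 The Limit of Order-Preserving Projections

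Call $NF_\mu$ the *profile* of $\mu$, and let $\Pi$ act on profiles. The laws in $\mathcal Q_N$ are those with integer-valued profiles. Definition 1 forces $\Pi$ to be a rounding rule.

**Lemma 2.** *An order-preserving projection satisfies $|\Pi f-f|\le1$ for every profile $f$. It does not enlarge the convex hull of the support.*

The direction of rounding at one point may still depend on the entire profile. Our main result limits what this freedom can achieve.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $H\ge2$, all $N\ge1$ and every order-preserving projection $\Pi$ onto $\mathcal Q_N$,*
$$\mathcal E(\Pi,H)\ \ge\ c\,\frac HN\sqrt{\min\Big(H,\frac NH\Big)}.$$
*This remains true when the supremum is restricted to MDPs with one action and deterministic rewards in $[-1,1]$. In particular, for $N\ge H^2$,*
$$c\,\frac{H^{3/2}}N\ \le\ \inf_\Pi\mathcal E(\Pi,H)\ \le\ \frac{H^{3/2}}N,$$
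*where the infimum is over order-preserving projections.*

The proof is in Appendix B. It has to handle two different sources of error. A rule that looks at neighbouring values, such as $\Pi_M$, smooths the profile. A rule that rounds each value separately, such as $\Pi_Q$, does not smooth, but it can be biased by feeding it some of its own output.

We build two operators $T^+$ and $T^-$ that capture both effects. Each would be the identity in exact arithmetic. Yet if a profile $g$ lies above a Lipschitz profile $f$, with a small margin away from a suitable point, then $T^+g$ exceeds $T^-f$ at that point (Lemma 3).

We then attach these operators weakly to a target profile and take fixed points. If $\Pi$ is accurate on all MDPs, the fixed points are close to their targets (Lemma 4). A random choice of targets produces an accurate valley for $T^+$ and an accurate peak for $T^-$, separated at all larger distances (Lemma 5). Moving the valley down onto the peak contradicts Lemma 3.

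Theorem 2 also limits the evaluation of statistical functionals. One of the sets $\{F_{\hat\eta}>F_\eta\}$ and $\{F_{\hat\eta}<F_\eta\}$ carries at least half of $W_1(\hat\eta,\eta)$. A primitive of its indicator is a nondecreasing 1-Lipschitz utility whose estimate is wrong by at least that amount.

## 5 Discussions and Related Work

**Monotone numerical schemes.** Theorem 2 is in the spirit of the order barrier of Godunov (1959) and its nonlinear extension by Harten, Hyman and Lax (1976). Tang and Teng (1995) and Şabac (1997) proved sharpness of the square-root convergence rate for monotone difference schemes. Those results concern conservative schemes on a grid. Here conservation is not assumed, and there is no stencil or Taylor expansion to work with. The final touching argument is borrowed from viscosity solutions, as used for monotone schemes by Barles and Souganidis (1991).

**Other analyses in DistRL.** Rowland et al. (2018) analyse the categorical projection through a Pythagorean identity in the Cramér distance. Lemma 1 plays a similar role for the non-convex family $\mathcal Q_N$. Rowland et al. (2024) give instance-dependent bounds for the quantile projection. Cheng and Zhang (2026) study statistical rates for quantile DistRL, whereas our lower bound holds when the model is known.

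**Other representations.** The barrier does not apply to arbitrary summaries of $N$ numbers. The first $N$ moments can be propagated exactly (Rowland et al., 2019), and they determine a law on $[-H,H]$ to within $O(H/N)$ in $W_1$ (Kong and Valiant, 2017).

**What is not proved.** Our bounds do not match when $N$ is much smaller than $H^2$. Theorem 2 does not cover unequal weights or projections that change with the state or step. Its construction uses rewards of both signs, and its MDPs depend on $\Pi$ and grow with $N$ and $H$. The constant $c$ is very small, and we have not tried to optimize it. We do not know whether a projection onto $\mathcal Q_N$ that violates the order property can do better.

## 6 Conclusion

The quadratic error of quantile dynamic programming comes partly from the choice of projection: block means remove a factor $\sqrt H$ with the same atoms. For $N\ge H^2$, the remaining error $H^{3/2}/N$ is, up to a constant, the least that any order-preserving projection onto these atoms can guarantee.

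## A Proofs for Policy Evaluation with Block Means

### A.1 Proof of Lemma 1

Let $F,\bar F,G$ be the distribution functions of $\mu$, $\bar\mu=\Pi_M\mu$ and $\nu$. Then

$$\ell_2^2(\bar\mu,\nu)-\ell_2^2(\mu,\nu)=\int(\bar F^2-F^2)-2\int(\bar F-F)\,G .$$

A primitive $\psi$ of $G$ is convex. Integration by parts and Jensen's inequality on each block give
$$\int(\bar F-F)G=\int\psi\,d\mu-\int\psi\,d\bar\mu\ge0 .$$

Since $F^2$ is the distribution function of the maximum of two independent draws from $\mu$,
$$\int(\bar F^2-F^2)=\int_0^1 2u\,\big(F^{-1}(u)-\bar F^{-1}(u)\big)\,du .$$

Let $u_i$ be the midpoint of the $i$-th block. Let $d_i$ and $c_i$ be the length and midpoint of the convex hull of the values of $F^{-1}$ on that block. Both $F^{-1}-z_i$ and $u-u_i$ integrate to zero over the block. Its contribution is therefore
$$\int 2(u-u_i)\big(F^{-1}(u)-c_i\big)\,du\le d_i\int|u-u_i|\,du=\frac{d_i}{4N^2}.$$
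We conclude with $\sum_i d_i\le d$. ∎

### A.2 Proof of Theorem 1

Let $e_j=\max_x\ell_2(\hat\eta_j(x),\eta_j(x))$. By Minkowski's inequality, mixing and convolution do not increase this maximal distance. All laws at step $j$ are supported in $[-j,j]$, so Lemma 1 gives $e_j^2\le e_{j-1}^2+2j/(4N^2)$. Hence $e_j^2\le j(j+1)/(4N^2)$. By Cauchy–Schwarz,
$$W_1(\hat\eta_j(x),\eta_j(x))\le\sqrt{2j}\,e_j\le j^{3/2}/N. \qquad ∎$$

## B Proof of the Main Result

Throughout, $\Pi$ is an order-preserving projection. We write $\mathcal E$ for its worst-case error over MDPs with one action and deterministic rewards.

### B.1 Proof of Lemma 2

Let $f$ be a profile and $l$ the minimum of its support. Then $f$ lies between two integer-valued profiles. The lower one is $\lfloor f\rfloor$. The upper one is $0$ on $(-\infty,l)$ and $\min(\lfloor f\rfloor+1,N)$ on $[l,\infty)$. The projection fixes both, so $\Pi f$ lies between them. This proves both claims. ∎

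### B.2 Notation and the two operators

**Parameters.** Set $\alpha=10^{-6}$, $\zeta=\alpha^2/400$ and $\theta=1/2000$. Let $\lambda$ be an even integer, at least as large as an absolute constant $\lambda_*$. Define

$$\kappa=\frac{\alpha\theta^2}{2\lambda},\qquad M=\frac1{2\kappa},\qquad \rho=\frac\kappa{200},\qquad n=\frac\lambda\rho,\qquad \Gamma=\rho\,\mathbb Z .$$

The numbers $M$, $1/(8\rho)$ and $n$ are integers, and $n$ is an absolute constant times $\lambda^2$. Until the last paragraph of the proof, we assume

$$8n\le\min(H,N/H),\qquad\text{which implies}\qquad 64n^2\le N. \tag{1}$$

We measure returns in units of $b=H/(4N)$. This change of scale preserves Definition 1. The interval $[0,N]$ now represents $[0,H/4]$. Rewards of absolute value at most $n$ are allowed, since $nb\le1$. Put

$$\varepsilon=1+2\mathcal E/b .$$

**Functions on intervals.** We identify a nondecreasing right-continuous function $f:[l,r)\to[0,N]$ with the profile that equals $0$ before $l$ and $N$ from $r$ on. By Lemma 2, $\Pi f$ is again such a function on $[l,r)$. Constants are added on $[l,r)$ only, so adding a constant moves mass between the two endpoints. Call $f$ *admissible* if its values lie in $[N/16,15N/16]$.

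For $g$ on $[l',r')$ and $f$ on $[l,r)$, write
$$g\succeq f\quad\text{if}\quad l'\le l<r'\le r\ \text{ and }\ g\ge f\text{ on }[l,r').$$
The two profiles are then ordered on all of $\mathbb R$, so $\Pi g\succeq\Pi f$.

**The operators.** Let $(\tau_af)(y)=f(y-a)$ and $\Pi_a=\tau_{-a}\Pi\tau_a$. Each $\Pi_a$ is an order-preserving projection. Put $\sigma_i=-\frac18+\frac{i\kappa}2$, so that $\sigma_M=\frac18$. For admissible $f$, define

$$
I^\pm_{a,t,i}f=(1-\kappa)(f+t)+\kappa\Big(\Pi_a\big(f+t\pm\tfrac14\big)\mp\tfrac14\Big)+\sigma_i,
$$
$$
T^\pm f=\operatorname*{avg}_{a,t,i}\Big[\Pi_a\big(I^\pm_{a,t,i}f\big)-t-\sigma_i\Big].
$$

The average is uniform over $a,t\in\Gamma\cap[0,n)$ and $i\in\{0,\dots,M-1\}$. By (1), all arguments of $\Pi_a$ take values in $[0,N]$.

We record three properties. First, $T^\pm$ preserves $\succeq$. Second, Lemma 2 gives

$$\big|I^\pm_{a,t,i}f-(f+t+\sigma_i)\big|\le\kappa, \tag{2}$$

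so each term in the average differs from $f$ by at most $2$.

Third, $T^\pm$ almost commutes with translations of the graph. Let $h,v\in\Gamma$ with $|h|+|v|\le\lambda$, and suppose that $g$ and $\tilde g(y)=g(y+h)-v$ are admissible. Then

$$\big|(T^\pm\tilde g-\tilde g)(y)-(T^\pm g-g)(y+h)\big|\le 4\lambda/n=4\rho. \tag{3}$$

Indeed, the term $(a,t,i)$ of the first difference equals the term $(a-h,t-v,i)$ of the second. At most a fraction $\lambda/n$ of the terms on each side is unmatched, and each has absolute value at most $2$.

### B.3 A strict comparison

**Lemma 3.** *Let $f$ be admissible and 1-Lipschitz, and let $x_0\in\Gamma$ be such that the domain of $f$ contains $[x_0-1,x_0+2]$. There is $x\in\Gamma\cap[x_0,x_0+1)$ with the following property.*

*Suppose that $g\succeq f$ is admissible, that its domain contains $[x_0-1,x_0+2]$, and that $g(y)\ge f(y)+2\kappa$ at every point $y$ of both domains with $|y-x|\ge\theta$. Then*
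$$T^+g(x)\ge T^-f(x)+\kappa/10 .$$

*Proof.* For each $(a,t)$, set $A=\Pi_a(f+t+\frac14)$ and $B=\Pi_a(f+t-\frac14)$. These functions are integer-valued, and $0\le A-B\le2$. Say that $(a,t)$ *spoils* $x$ if $A$ or $B$ is not constant on $[x-\theta,x+\theta]$.

**Choice of $x$.** Each of $A$ and $B$ increases by less than $4$ on $[x_0-\theta,x_0+1+\theta]$. Together they have at most six jumps there. Each jump spoils at most a fraction $2\theta+\rho\le3\theta$ of $\Gamma\cap[x_0,x_0+1)$. Some $x$ in this set is therefore spoiled by at most a fraction $18\theta$ of the pairs $(a,t)$. Fix this $x$.

**Comparison for one pair $(a,t)$.** Let $g$ be as in the statement, and define
$$\varphi(s)=\Pi_a(f+s)(x),\qquad \psi_i=\Pi_a\big(I^-_{a,t,i}f\big)(x),\qquad \chi_i=\Pi_a\big(I^+_{a,t,i}g\big)(x).$$
The sequence $\psi_i$ is nondecreasing. By (2), and because $\kappa\le1/32$,

$$B(x)\le\psi_{-1}\le\psi_M\le A(x),\qquad \psi_M-\psi_0\ \ge\ \Delta:=\varphi\big(t+\tfrac1{16}\big)-\varphi\big(t-\tfrac1{16}\big). \tag{4}$$

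Since $\Pi_a(g+t+\frac14)\succeq A$, on the common domain we have

$$I^+_{a,t,i}g-I^-_{a,t,i}f\ \ge\ (1-\kappa)(g-f)+\kappa\big(A-B-\tfrac12\big). \tag{5}$$

The right side is at least $-\kappa/2$, so $\chi_i\ge\psi_{i-1}$ always.

If $(a,t)$ does not spoil $x$, then in fact $\chi_i\ge\psi_{i+1}$. There are two cases.

- If $A(x)=B(x)$, then (4) gives $\psi_{i-1}=\psi_{i+1}$.
- If $A(x)>B(x)$, then $A-B\ge1$ within distance $\theta$ of $x$, and $g-f\ge2\kappa$ elsewhere. The right side of (5) is then at least $\kappa/2$ on the whole common domain. Hence $I^+_{a,t,i}g\succeq I^-_{a,t,i+1}f$.

By telescoping, $\sum_{i=0}^{M-1}(\chi_i-\psi_i)$ is at least $\Delta$ for a pair that does not spoil $x$. For a pair that does, it is at least $-2\ge\Delta-4$.

**Averaging.** Fix $a$, and split $\Gamma\cap[0,n)$ into residue classes modulo $1/8$. Each class has $8n$ elements. Over each class, the sum of $\Delta$ telescopes to at least $n-2$, by Lemma 2. The average of $\Delta$ is thus at least $1/9$. Therefore
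$$T^+g(x)-T^-f(x)\ge\frac1M\Big(\frac19-72\,\theta\Big)\ge\frac\kappa{10}.\qquad ∎$$

### B.4 Realizing fixed points by MDPs

**Lemma 4.** *Let $F:[0,N]\to[N/8,7N/8]$ be continuous and nondecreasing. Let $J=[l,r)\subset[0,N]$ and $T\in\{T^+,T^-\}$. There is an admissible $g$ on $J$ such that*
$$|g-F|\le3n,\qquad Tg-g=\frac{g-\lfloor F\rfloor}{n-1},\qquad \int_J|g-F|\le N\varepsilon .$$

*Proof.* **The fixed point.** Put $w=1/n$. Consider the nondecreasing right-continuous functions on $J$ that are within $3n$ of $F$. They form a complete lattice, since they have a largest element and are closed under pointwise infima. The map $g\mapsto(1-w)Tg+w\lfloor F\rfloor$ preserves order. It maps the lattice into itself, because $(1-w)(3n+2)+w\le3n$.

An order-preserving self-map of a complete lattice has a fixed point (Tarski, 1955). This fixed point $g$ satisfies the first two claims.

**Writing $g$ as a mixture.** Put $u=Tg$ and $Z_{a,t,i}=\Pi_a(I^\pm_{a,t,i}g)\in\mathcal Q_N$. Let $\bar Z$ and $\bar s$ be the averages of $Z_{a,t,i}$ and of $t+\sigma_i$. Then $u=\bar Z-\bar s$ and $|\bar s|\le n$. For $|s|\le2n$,

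$$g+s=(1-w)\bar Z+w\big(\lfloor F\rfloor+ns-(n-1)\bar s\big). \tag{6}$$

The last bracket takes values in $[0,N]$, since $3n^2+1\le N/8$. It is therefore the profile of a finitely supported law. So (6) expresses $g+s$ as a mixture of the laws $Z_{a,t,i}$ and finitely many Dirac masses in $[0,N]$.

**The MDP.** We build it backwards from the last step. Use $\lceil H/4\rceil$ steps of deterministic chains to create all the Dirac masses needed below. Use one more step to mix them into states with laws $Z_{a,t,i}$, which we call the *stored* states. By the projection property, no error has occurred so far. For the same reason, any computed law can be copied to the next step, or translated by a reward, without further error.

Now perform $n$ rounds of the following four steps. Along the way, copy the Dirac states and the stored states with reward $0$.

1. For each $(a,t)$, create a state with reward $a$. Its transition probabilities are those of the mixture (6), with $s=t\pm\frac14$.
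2. Create a state that leads to it deterministically, with reward $-a$. Its computed profile is $\Pi_a(g+t\pm\frac14)$.
3. For each $(a,t,i)$, create a state with reward $a$. With probability $\kappa$, it moves to the state of step 2. Otherwise it follows the mixture (6), with $s=t+(\sigma_i\mp\kappa/4)/(1-\kappa)$.
4. Create a state that leads to it deterministically, with reward $-a$. Its computed profile is $\Pi_a(I^\pm_{a,t,i}g)=Z_{a,t,i}$. These states become the stored states.

The construction uses $\lceil H/4\rceil+1+4n\le H$ steps.

**The error.** The computed laws of the stored states are the same after every round. Let $u_j$ be the average of their true profiles after $j$ rounds, minus $\bar s$. Then $u_0=u$. Without projections, the stored state $(a,t,i)$ in round $j+1$ has profile $(1-w)u_j+w\lfloor F\rfloor+t+\sigma_i$. Hence $u_{j+1}=(1-w)u_j+w\lfloor F\rfloor$, and

$$u-u_n=\big(1-(1-w)^n\big)\big(u-\lfloor F\rfloor\big).$$

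The factor on the right is at least $1/2$. Each computed profile is within $N\mathcal E/b$ of the true one in $L^1$, so $\int_J|u-\lfloor F\rfloor|\le2N\mathcal E/b$. Finally, $g-\lfloor F\rfloor=(1-w)(u-\lfloor F\rfloor)$ and $\int_J|F-\lfloor F\rfloor|\le N$. ∎

### B.5 An accurate valley and an accurate peak

Lemma 4 controls the error only on average. We need pointwise control around one location, for two different targets. We obtain it by hiding that location in a random background.

Put $J^+=[0,3N/4)$ and $J^-=[N/4,N)$. Given a point $x_0$, write

$$C=\big[x_0-\tfrac\lambda2,\ x_0+\tfrac\lambda2\big],\qquad \omega(y)=\lambda\max\big(1,|y-x_0|/\lambda\big)^{3/4}.$$

**Lemma 5.** *Suppose $\varepsilon\le10^{-4}\zeta^2\lambda$. There are an integer $x_0\in[3N/8,5N/8]$, functions $G,V$ on $[0,N]$, and functions $g^\pm$ on $J^\pm$ with the following properties.*

- *(a) The function $G$ is continuous and piecewise affine, with values in $[N/5,4N/5]$ and slopes in $[0.4,0.6]$. It is affine on $C$.*
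- *(b) We have $V(y)=\alpha|y-x_0|$ on $C$, and $V(y)\ge\alpha\,\omega(y)/4$ whenever $|y-x_0|\ge\lambda/4$.*
- *(c) The function $g^\pm$ satisfies the conclusions of Lemma 4 for $F^\pm=G\pm V$, $J^\pm$ and $T^\pm$.*
- *(d) We have $|g^\pm-F^\pm|\le\zeta\lambda$ on $C$. Moreover, $g^+\ge F^+-\zeta\omega$ on $[N/16,3N/4)$, and $g^-\le F^-+\zeta\omega$ on $[N/4,15N/16]$.*

*Proof.* **A finite family of targets.** Let $\lambda_k=2^k\lambda$, and let $K$ be the least index with $\lambda_K\ge N$. For $0\le k\le K$ and $0\le i\le\lceil N/\lambda_k\rceil$, define

$$\Lambda_{k,i}(y)=\big(1-|y/\lambda_k-i|\big)_+,\qquad a_k=\alpha\lambda\,2^{3k/4},\qquad m_k=\lceil1000\cdot2^{k/8}\rceil .$$

Let $W(y)=\alpha\operatorname{dist}\big(y,\lambda(\mathbb Z+\frac12)\big)$. For an array $\xi$ with entries $\xi_{k,i}\in\{0,\dots,m_k+1\}$, put

$$G[\xi](y)=\frac N4+\frac y2+\sum_{k,i}a_k\xi_{k,i}\Lambda_{k,i}(y),\qquad F^\pm[\xi]=G[\xi]\pm\Big(W+\sum_ka_k\Big).$$

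We have $m_k+2\le2000\cdot2^{k/8}$, $\sum_k2^{-k/8}<12.1$ and $\sum_k\lambda_k\le4N$. All these functions therefore have slopes in $[0.4,0.6]$ and values in $[N/5,4N/5]$. For each array and each sign, fix a function $g^\pm[\xi]$ given by Lemma 4.

**Most locations are accurate.** Call $(x_0,\xi)$ *$\pm$-bad* if, for some $k\ge0$,

$$\int_{J^\pm\cap[x_0-2\lambda_k,\ x_0+2\lambda_k]}\big|g^\pm[\xi]-F^\pm[\xi]\big|\ >\ \tfrac18\,\zeta^2\lambda^2\,2^{3k/2}. \tag{7}$$

Draw $x_0$ uniformly from $\lambda(\mathbb Z+\frac12)\cap[3N/8,5N/8]$. This set has at least $N/(8\lambda)$ points, and any real number is within $2\lambda_k$ of at most $5\cdot2^k$ of them. For fixed $\xi$, the integral in (7) thus has expectation at most $40\cdot2^k\lambda\varepsilon$. By Markov's inequality, the probability of being $\pm$-bad is at most

$$\frac{320\,\varepsilon}{\zeta^2\lambda}\sum_{k\ge0}2^{-k/2}\le0.11 .$$

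**Planting the location.** Independently of $x_0$, draw independent entries $\xi_{k,i}$, each uniform on $\{1,\dots,m_k\}$. At each level $k$, exactly two of the functions $\Lambda_{k,i}$ are positive at $x_0$. Let $P_k$ be their sum. Form $\xi^+$ by subtracting $1$ from the corresponding entries at every level, and form $\xi^-$ by adding $1$ to them.

Given $x_0$, the law of $\xi^\pm$ is within total variation distance $\sum_k2/m_k<0.025$ of the law of $\xi$. So $(x_0,\xi^\pm)$ is $\pm$-bad with probability at most $0.135$. Fix an outcome in which neither bad event occurs, and set

$$G=G[\xi],\qquad V=W+\sum_ka_k(1-P_k),\qquad g^\pm=g^\pm[\xi^\pm].$$

Then $F^\pm[\xi^\pm]=G\pm V$, which proves (c). Every $\Lambda_{k,i}$ is affine on $C$, which gives (a).

**Proof of (b).** Write $d=|y-x_0|$. We have $0\le P_k\le1$, with $P_k=1$ on $C$ and $P_k(y)=0$ for $d\ge2\lambda_k$. There are three ranges.

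- For $d\le\lambda/2$, we get $V=\alpha d$.
- For $\lambda/2\le d\le2\lambda$, we get $V\ge W+a_0(1-P_0)\ge\alpha\lambda/2$, while $\omega\le2\lambda$.
- For $2\lambda_k\le d<4\lambda_k$, we get $V\ge a_k\ge\alpha\omega/4$.

**Proof of (d).** Given $y$, let $k\ge0$ be least with $|y-x_0|\le\lambda_k$, and put $e=\zeta\omega(y)$. Then
$$\tfrac12\zeta\lambda2^{3k/4}\le e\le\min(\lambda_k,\ N/16).$$

Suppose that $g^\pm(y)<F^\pm(y)-e$ and $[y-e,y]\subset J^\pm$. Since $g^\pm$ is nondecreasing and $F^\pm$ is 1-Lipschitz, the integral of $|g^\pm-F^\pm|$ over $[y-e,y]$ exceeds $e^2/2$. This implies (7), a contradiction.

The same argument on $[y,y+e]$ excludes $g^\pm(y)>F^\pm(y)+e$ when that interval lies in $J^\pm$. For each inequality claimed in (d), the required interval does lie in $J^\pm$. ∎

### B.6 Proof of Theorem 2

We first show that (1) implies $\varepsilon>10^{-4}\zeta^2\lambda$. Suppose not, and take the objects of Lemma 5. Put $\beta=\alpha/\lambda$ and $R=4\zeta\lambda/\alpha=\alpha\lambda/100$. We choose $\lambda_*$ large enough that $R\ge2$.

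**Touching the valley with a parabola.** Let $x^+$ minimize $g^+(y)-G(y)-\beta(y-x_0)^2$ over $\Gamma\cap C$. By (b) and (d), this expression is at least $\alpha|y-x_0|/2-\zeta\lambda$ on $C$, and at most $\zeta\lambda$ at $x_0$. Hence $|x^+-x_0|\le R$.

Set $q=2\beta(x^+-x_0)$, so that $|q|\le8\zeta\le\alpha/2$. Let $p$ be $q$ plus the slope of $G$ on $C$. Minimality gives, for $z\in\Gamma\cap C$,
$$g^+(z)\ge g^+(x^+)+p(z-x^+)+\beta(z-x^+)^2 .$$
The right side is 2-Lipschitz on $C$, and $g^+$ is nondecreasing. Rounding $z$ down to $\Gamma$ therefore gives

$$g^+(z)\ge g^+(x^+)+p(z-x^+)+\beta(z-x^+)^2-2\rho\qquad\text{for all }z\in C. \tag{8}$$

**Touching the peak with a parallel line.** Let $x^-$ maximize $g^-(y)-G(y)-q(y-x_0)$ over $\Gamma\cap C$. The same estimates give $|x^--x_0|\le R$. Rounding $z$ up to $\Gamma$ gives

$$g^-(z)\le g^-(x^-)+p(z-x^-)+2\rho\qquad\text{for all }z\in C. \tag{9}$$

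**A function between them.** On $[N/8,7N/8)$, define
$$f(y)=G(y)+q\cdot\max\big(-\tfrac\lambda2,\ \min(y-x_0,\tfrac\lambda2)\big).$$
This function is admissible, 1-Lipschitz, and affine with slope $p$ on $C$. Also $|f-G|\le4\zeta\lambda$. Let $x$ be the point that Lemma 3 provides for $f$ and $x_0$.

Put $h^\pm=x^\pm-x\in\Gamma$ and $\tilde g^\pm(y)=g^\pm(y+h^\pm)-v^\pm$. Choose $v^\pm\in\Gamma$ so that

$$2\rho\le\tilde g^+(x)-f(x)\le3\rho,\qquad 2\rho\le f(x)-\tilde g^-(x)\le3\rho. \tag{10}$$

Then $|h^\pm|\le2R$. Since $|g^\pm(x^\pm)-G(x^\pm)|\le\alpha R+\zeta\lambda\le R/2$, we also have $|v^\pm|\le3R$. In particular, both $\tilde g^\pm$ are admissible, and their domains are positioned as required for $\tilde g^+\succeq f\succeq\tilde g^-$.

To compare values, take $y$ in the domains of both $f$ and $\tilde g^\pm$, and put $z=y+h^\pm$.

- If $|z-x_0|\le\lambda/4$, then $y\in C$. Inequalities (8)–(10) give $\tilde g^+(y)\ge f(y)+\beta(y-x)^2$ and $\tilde g^-(y)\le f(y)$, respectively.
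- If $|z-x_0|>\lambda/4$, then $z$ lies in the range covered by (d). Together with (b), this gives $\pm(g^\pm(z)-G(z))\ge(\alpha/4-\zeta)\lambda$. Consequently,
$$\pm\big(\tilde g^\pm(y)-f(y)\big)\ge(\alpha/4-\zeta)\lambda-5R-4\zeta\lambda\ge\alpha\lambda/4-6R\ge2\kappa .$$

Thus $\tilde g^+\succeq f\succeq\tilde g^-$. Since $\beta\theta^2=2\kappa$, the function $\tilde g^+$ has the margin required by Lemma 3. That lemma and the monotonicity of $T^-$ give

$$T^+\tilde g^+(x)-T^-\tilde g^-(x)\ge\kappa/10. \tag{11}$$

**The contradiction.** By Lemma 4 and (d),
$$\big|T^\pm g^\pm-g^\pm\big|(x^\pm)\le\frac{\zeta\lambda+1}{n-1}\le\rho .$$
As $|h^\pm|+|v^\pm|\le5R\le\lambda$, inequality (3) gives $|T^\pm\tilde g^\pm-\tilde g^\pm|(x)\le5\rho$. With (10), the left side of (11) is at most $16\rho=0.08\,\kappa$. This contradicts (11).

We have shown that $1+2\mathcal E/b>10^{-4}\zeta^2\lambda$. If $\lambda_*\ge2\cdot10^4/\zeta^2$, it follows that

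$$\mathcal E\ \ge\ \frac{\zeta^2}{4\cdot10^4}\,b\lambda\ =\ \frac{\zeta^2}{16\cdot10^4}\,\frac HN\,\lambda. \tag{12}$$

**Choice of $\lambda$.** Let $m=\min(H,N/H)$. If $m$ exceeds a sufficiently large absolute constant, take the largest even $\lambda$ satisfying (1). Then $\lambda\ge\lambda_*$, and $\lambda$ is at least an absolute constant times $\sqrt m$. So (12) proves the lower bound.

For the remaining values of $m$, it is enough to show $\mathcal E\ge H/(4N)$. In the original units, deterministic chains followed by one random transition produce the law $(1-\frac1{2N})\delta_0+\frac1{2N}\delta_{H-1}$. Its distribution function differs from that of every law in $\mathcal Q_N$ by at least $1/(2N)$ throughout $[0,H-1)$. Hence $\mathcal E\ge(H-1)/(2N)\ge H/(4N)$.

The upper bound in Theorem 2 is Theorem 1. ∎
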